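# Componentwise Backward Stability of Underrelaxed Stationary Iteration for M-Matrix Systems with Nonnegative Right-Hand Side and a Positive Solution

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Let $A$ be an $n\times n$ M-matrix with positive diagonal, possibly singular, and suppose that $b\ge0$ and that $Ax=b$ has a positive solution. The stationary vector problem for an irreducible Markov chain has this form. We prove that the Jacobi and SOR iterations with fixed relaxation parameter $0<\omega<1$, started from a positive vector and evaluated without subtracting computed quantities, are componentwise backward stable. For the Jacobi iteration the backward error after $k$ steps is $O(n^2(pu+d/k))$. Here $u$ is the unit roundoff, $p$ bounds the number of nonzeros per row, and $d$ is the logarithmic relative error of the exact iteration at step $\lfloor k/2\rfloor$. For SOR, $p$ is replaced by $np$. The rounding term contains no condition number, convergence rate, growth factor, or iteration count. If $A$ is nonsingular or irreducible, and not too ill conditioned, componentwise forward stability follows, after normalization in the singular case. The results extend to the Gauss-Seidel iteration when $A$ has a symmetric zero pattern, with a constant that can be read off from the entries of $A$. Three examples show the role of the hypotheses.

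## 1. INTRODUCTION

The stationary vector of a large Markov chain is often computed by an iteration

$$Mx_{k+1}=Nx_k+b,\qquad A=M-N, \tag{1.1}$$

in which $A$ is a singular M-matrix and $b=0$. The probabilities can differ by many orders of magnitude, and a residual of small norm says little about the equations for the rare states. A more suitable measure is the componentwise backward error

$$\beta(y)=\max_i\frac{|b-Ay|_i}{(|A||y|+|b|)_i}.$$

This is the smallest relative change in the entries of $A$ and $b$ that makes $y$ an exact solution [10].

Higham and Knight analyzed (1.1) in floating point arithmetic, for nonsingular systems in [5] and for singular ones in [6]. Write $G=M^{-1}N$, $H=NM^{-1}$, $Z=(I-G)^DM^{-1}$, and $E=ZA$, where the superscript $D$ denotes the Drazin inverse. Their componentwise bound [6, (4.11)] for the computed iterate $\widehat x_k$ is

$$|x-\widehat x_k|\le|G^k(x-x_0)|+c_nu(1+\theta_x)\big\{c(A)|Z|+k|(I-E)M^{-1}|\big\}(|M|+|N|)|x|. \tag{1.2}$$

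Here $\theta_x$ measures the componentwise growth of the iterates, and $c(A)$ compares $\sum_i|G^iEM^{-1}|$ with $|Z|$. Their residual bound [6, (5.2)] contains a similar growth factor and the sum $\sum_i|H^i(I-H)|$. They observe that $c(A)$ can be infinite for a singular M-matrix. They identify no important class of singular problems for which componentwise forward stability is assured, and no class, singular or not, for which their residual bound gives componentwise backward stability; see also [4, Chapter 17].

In this work we supply such a class. For nonnegative iterations that have a positive fixed point and satisfy a condition on the diagonal of $G$, we bound the effect of rounding on each component of the residual without any of these factors. The bound holds however many steps are taken, even if rounding errors have carried the iterates far from the solution.

Earlier stability results are of a different kind. Woźniakowski [12] and Higham and Knight [6] prove normwise results for certain symmetric definite or semidefinite matrices. In [5] componentwise backward stability is obtained, under further assumptions, by adding iterative refinement. Bai and Rozložník [1] compare implementations of (1.1) in which the systems with $M$ are solved inexactly. Dereziński, Nakatsukasa, and Rebrova [2] obtain a normwise backward error of $1/k$, independent of conditioning, for Richardson iteration on semidefinite systems in exact arithmetic. The benefit of avoiding subtractions is familiar from the direct method of Grassmann, Taksar, and Heyman [3], analyzed by O'Cinneide [8]. For an iteration, that observation alone gives a relative error bound that grows with $k$.

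Section 2 contains the assumptions and the main theorem. In Section 3 we derive inequalities for the powers of a stochastic matrix, and in Section 4 we use them to prove the theorem. The forward error is treated in Section 5. Sections 6 and 7 apply the results to particular iterations, and Section 8 gives examples.

Inequalities and absolute values are componentwise, $\mathbf 1$ is the vector of ones, and $y(i)$ is the $i$th component of $y$. A matrix $P\ge0$ is stochastic if $P\mathbf 1=\mathbf 1$. The letter $C$ denotes an absolute constant that may change from line to line; subscripted constants $C_0,C_1,C_2$ are absolute and fixed.

## 2. ASSUMPTIONS AND MAIN RESULT

We make three assumptions.

**(A1)** $G\ge0$, $M^{-1}b\ge0$, and $Ax=b$ has a positive solution.

**(A2)** For some $\alpha\in(0,1/2]$, $g_{jj}\ge\alpha$ whenever the $j$th column of $G$ is nonzero.

**(A3)** $\widehat x_0=x_0>0$ and, for some $\epsilon>0$ and all $k$,

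$$e^{-\epsilon}(G\widehat x_k+M^{-1}b)\le\widehat x_{k+1}\le e^{\epsilon}(G\widehat x_k+M^{-1}b).$$

In Section 6 we verify (A3) with $\epsilon$ a modest multiple of $u$. Neither symmetry nor irreducibility is required.

Consider first the exact iteration. Let $v$ be a positive solution, put $X=\operatorname{diag}(v(1),\dots,v(n),1)$, and define

$$P=X^{-1}\begin{bmatrix}G&M^{-1}b\\0&1\end{bmatrix}X. \tag{2.1}$$

This matrix is stochastic. If $S$ indexes its nonzero columns, then the principal submatrix $P_S$ is stochastic with diagonal entries at least $\alpha$. The powers of $P_S$ therefore converge, and so do those of $P$ and $G$. Multiplication by $P$ forms averages, so the exact iterates $x_j$ converge to a positive solution $x$. From now on we take $v=x$ in (2.1). The numbers

$$d_j=\max_i\left|\log\frac{x_j(i)}{x(i)}\right|$$

are then nonincreasing and tend to zero geometrically.

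**THEOREM 2.1.** *There is an absolute constant $C_0$ with the following property. Assume* (A1)–(A3), *let $k\ge3$, and put*

$$\eta_k=C_0\,\frac{n^2}{\alpha}\log\frac1\alpha\,\left(\epsilon+\frac{d_{\lfloor k/2\rfloor}}{k}\right). \tag{2.2}$$

*If $\eta_k\le1$, then*

$$|G\widehat x_k+M^{-1}b-\widehat x_k|\le\eta_k\widehat x_k,\qquad\text{and hence}\qquad|b-A\widehat x_k|\le\eta_k|M|\widehat x_k. \tag{2.3}$$

The second term in (2.2) refers only to the exact iteration. It is no larger than the first once $k\ge d_0/\epsilon$, whatever the rate of convergence, and much sooner if convergence is fast. When $b=0$, the conclusion is unaffected by rescaling the iterates.

## 3. POWERS OF A STOCHASTIC MATRIX

In this section, and up to the end of the proof of Proposition 4.2, $P$ is any $n\times n$ stochastic matrix with all $p_{ii}\ge\alpha$, where $0<\alpha\le1/2$. We put

$$B=I-P,\qquad\nu=n/\alpha.$$

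For a nonzero $w\ge0$ and any $v>0$, let

$$a_k=w^TP^kv>0,\qquad h_k=a_{k+1}/a_k.$$

**LEMMA 3.1.** *There are no integers $k\ge0$ and $T\ge1$ such that $a_{k+(r+1)T}\ge2a_{k+rT}$ for all $0\le r<7n$.*

*Proof.* Suppose that there are. Let $\ell=7n$ and $g_r=a_{k+rT}$, and let $K=P^T$ (the $T$th power) have eigenvalues $\lambda_1,\dots,\lambda_n$. Newton interpolation and the Cayley-Hamilton theorem give

$$K^\ell=\sum_{r=0}^{n-1}c_r\prod_{i=1}^r(K-\lambda_iI).$$

The divided difference $c_r$ is a sum of $\binom\ell r$ monomials in the $\lambda_i$, so $|c_r|\le\binom\ell r$. Multiply by $w^TP^k$ on the left and $v$ on the right, expand the products, and use $g_j\le2^{j-\ell}g_\ell$. This yields

$$2^\ell\le\sum_{r<n}\binom\ell r3^r\le6^n(3/2)^\ell,$$

which is false because $(4/3)^7>6$. ∎

The next lemma says that $a_k$ is nearly log-convex, uniformly in $w$ and $v$. It plays a role like that of the differential Harnack inequalities of Li and Yau [7]. The proof uses the standard device of removing cycles from a flow.

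**LEMMA 3.2.** *There is an absolute constant $C_1$ such that, for $k\ge C_1\nu$,*

$$h_k\le4,\qquad h_{k+1}^2\ge h_k^2-(C_1\nu/k)^2. \tag{3.1}$$

*Proof.* The terms of

$$a_k=\sum_{j=0}^k\binom kj\alpha^j\,w^T(P-\alpha I)^{k-j}v$$

are nonnegative. Divided by $a_k$, they give the distribution of a random index $Y$. For $k\ge2$,

$$\mathbb EY=\alpha ka_{k-1}/a_k=:m_k,\qquad\mathbb EY(Y-1)=m_km_{k-1}.$$

Since $\mathbb EY^2\ge m_k^2$, we have $m_k\le m_{k-1}+1$.

Suppose that $k\ge28\nu$ and $h_k>4$. Then $m_{k+1}<\alpha(k+1)/4$. For $0\le j\le7n$ it follows that $m_{k+1+j}<\alpha(k+1)/2$, and so $h_{k+j}>2$. This contradicts Lemma 3.1. Thus $h_k\le4$ and, as $w$ and $v$ are arbitrary,

$$P^{k+1}\le4P^k\qquad(k\ge28\nu). \tag{3.2}$$

For the second inequality let $k\ge114\nu$ and $\kappa=h_k(h_k-h_{k+1})$. Since $h_{k+1}^2-h_k^2\ge-2\kappa$, it suffices to bound $\kappa$. We may assume that $\kappa>0$ and, by continuity, that $w>0$.

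*Two martingales.* Put $w_s^T=w^TP^s$ and $v_s=P^sv$. Give the path $(X_0,\dots,X_k)$ the probability

$$w(X_0)\,p_{X_0X_1}\cdots p_{X_{k-1}X_k}\,v(X_k)/a_k.$$

The distributions of $X_s$ and $(X_s,X_{s+1})$ are

$$\mu_s(i)=\frac{w_s(i)v_{k-s}(i)}{a_k},\qquad J_s(i,j)=\frac{w_s(i)p_{ij}v_{k-s-1}(j)}{a_k}.$$

Define

$$\sigma_s(i)=\frac{w_{s+1}(i)}{w_s(i)},\qquad\rho_s(i)=\frac{v_{k-s+1}(i)}{v_{k-s}(i)},\qquad f_s=\sigma_s-\rho_s.$$

Inside expectations, a function with subscript $s$ is evaluated at $X_s$. Direct summation shows that

$$\mathbb E(\sigma_s\mid X_{s+1})=\sigma_{s+1},\qquad\mathbb E(\rho_{s+1}\mid X_s)=\rho_s,$$

$$\mathbb E\sigma_s=\mathbb E\rho_s=h_k,\qquad\mathbb E\sigma_s\rho_s=h_kh_{k+1}.$$

With $\phi_s=\operatorname{Var}\sigma_s-\operatorname{Var}\rho_s$, we therefore have

$$V_s:=\mathbb Ef_s^2=\operatorname{Var}\sigma_s+\operatorname{Var}\rho_s+2\kappa\ge|\phi_s|+2\kappa, \tag{3.3}$$

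$$\delta_s:=\phi_s-\phi_{s+1}=\mathbb E(\sigma_{s+1}-\sigma_s)^2+\mathbb E(\rho_{s+1}-\rho_s)^2. \tag{3.4}$$

*A lower bound for $\delta_s$.* Call $s$ admissible if $28\nu\le s\le k-1-28\nu$. At least $k/2$ integers are admissible. For each of them $\sigma_s,\rho_s,\rho_{s+1}\le4$ by (3.2), and so $V_s\le16$.

Fix such an $s$, and let $\Delta(i,j)=f_{s+1}(j)-f_s(i)$. By (3.4), $\sum J_s\Delta^2\le2\delta_s$. Also

$$J_s(j,j)=p_{jj}\,\mu_{s+1}(j)/\sigma_s(j)\ge\alpha\mu_{s+1}(j)/4.$$

Since $f_s(j)-f_s(i)=\Delta(i,j)-\Delta(j,j)$, it follows that

$$\sum_{i,j}J_s(i,j)\big(f_s(j)-f_s(i)\big)^2\le4\left(1+\frac4\alpha\right)\delta_s\le\frac{20\delta_s}\alpha. \tag{3.5}$$

Regard $F(i,j)=J_s(i,j)\rho_{s+1}(j)\le4J_s(i,j)$ as a flow from $i$ to $j$. Its inflow at $i$ is $\mu_s(i)\sigma_s(i)$ and its outflow is $\mu_s(i)\rho_s(i)$. Subtract flows around directed cycles, including loops, until an acyclic flow $0\le F'\le F$ remains. The net inflows $\mu_s(i)f_s(i)$ are unchanged, so

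$$V_s=\sum_{i,j}F'(i,j)\big(f_s(j)-f_s(i)\big).$$

Order the vertices so that every arc of $F'$ points forward. Each arc crosses at least one of the $n-1$ cuts between consecutive vertices, and the flow across each cut is at most $\frac12\mathbb E|f_s|$. Hence $\sum F'\le\frac n2V_s^{1/2}$. The Cauchy-Schwarz inequality and (3.5) give $V_s^2\le40\nu V_s^{1/2}\delta_s$. By (3.3),

$$\phi_s-\phi_{s+1}\ge\frac{(|\phi_s|+2\kappa)^{3/2}}{40\nu}. \tag{3.6}$$

*Counting the steps.* For $r\ge1$, consider the admissible $s$ with $2^r\kappa\le|\phi_s|+2\kappa<2^{r+1}\kappa$, treating $\phi_s\ge0$ and $\phi_s<0$ separately. There are none unless $2^r\kappa\le16$. By (3.6), their number for each sign is at most

$$1+40\nu(2^r\kappa)^{-1/2}\le44\nu(2^r\kappa)^{-1/2}.$$

Summing gives $k/2\le213\nu\kappa^{-1/2}$, that is, $\kappa\le(426\nu/k)^2$. ∎

We need two consequences. The first is a discrete relative of the steepest increase property of phase-type densities, due to O'Cinneide [9] and Yao [13]. Their continuous time inequality has a better constant, but we do not use it.

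**LEMMA 3.3.** *We have*

$$P^{k+1}\le\left(1+\frac{C\sqrt n\,\nu}k\right)P^k\qquad(k\ge C_1\nu), \tag{3.7}$$

$$\sum_{k=0}^\infty|BP^k|\mathbf 1\le Cn\nu\,\mathbf 1. \tag{3.8}$$

*Proof.* Let $k\ge C_1\nu$. Suppose that no sequence $a_k,a_{k+T},a_{k+2T},\dots$ begins with $\ell$ successive increases by a factor of at least 2. We claim that

$$h_k\le1+3\theta,\qquad\theta=2\sqrt\ell\,C_1\nu/k.$$

If $\theta>1$ this follows from $h_k\le4$. Otherwise, assume that $h_k>1+\theta$ and take $T=\lceil2/\theta\rceil\le3/\theta$. By (3.1),

$$h_j^2\ge1+2\theta-T\theta^2/4\ge1+\theta\qquad(k\le j\le k+\ell T).$$

As $(1+\theta)^{T/2}\ge2$, this is a contradiction, and the claim follows.

By Lemma 3.1 we can always take $\ell=7n$, which proves (3.7). If $w$ is a coordinate vector and $v=(3\cdot\mathbf 1\pm f)/2$ with $\|f\|_\infty\le1$, then $1\le a_j\le2$ and we can take $\ell=2$. Together with the trivial bound 2 for $k<C_1\nu$, this gives

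$$\|BP^k\|_\infty\le C\nu/(k+1)\qquad(k\ge0).$$

Splitting the power into halves gives $\|B^2P^k\|_\infty\le C\nu^2/(k+1)^2$. Thus $\|(sI+B)^2P^k\|_\infty\le Cs^2$ for $s$ in the interval $I_k=[\nu/(k+2),\nu/(k+1)]$.

Let $Q(s)=s(sI+B)^{-1}$, so that $Q'(s)=B(sI+B)^{-2}$. From $BP^k=Q'(s)(sI+B)^2P^k$ we obtain

$$|BP^k|\mathbf 1\le Cs^2|Q'(s)|\mathbf 1\qquad(s\in I_k).$$

The length of $I_k$ is at least $s^2/(2\nu)$ for each $s\in I_k$. Averaging over $I_k$ and summing over $k$ therefore gives

$$\sum_k|BP^k|\mathbf 1\le C\nu\int_0^\infty|Q'(s)|\mathbf 1\,ds.$$

Put $\zeta=1/(1+s)$, so that $Q(s)=(1-\zeta)\sum_k\zeta^kP^k$. Let $\tau_j\in\{1,2,\dots,\infty\}$ be the first positive time at which the chain with transition matrix $P$ visits $j$. Decomposing paths at this time gives

$$Q_{jj}=\Big(\sum_{k\ge0}\zeta^k\,\mathbb P_j(\tau_j>k)\Big)^{-1},\qquad Q_{ij}=\mathbb E_i(\zeta^{\tau_j})\,Q_{jj}\quad(i\ne j).$$

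Each entry is thus a product of at most two monotone functions with values in $[0,1]$, and has total variation at most 2. This proves (3.8). ∎

## 4. THE RESIDUAL

Inequality (3.8) bounds the residual in terms of the largest components of the earlier iterates. To bound it by the corresponding component of the current iterate, we must also show that no component can fall rapidly.

Call $(y_t)_{t\in\mathbb Z}$ an *$\epsilon$-orbit* of $P$ if $y_t=\mathbf 1$ for $t\le0$ and $e^{-\epsilon}Py_t\le y_{t+1}\le e^\epsilon Py_t$ for all $t$. Such a sequence is positive and satisfies

$$e^{-j\epsilon}P^jy_t\le y_{t+j}\le e^{j\epsilon}P^jy_t\qquad(j\ge0). \tag{4.1}$$

The following argument uses an exponential weight chosen in a gap of the spectrum, as in three-interval lemmas such as that of Simon [11].

**LEMMA 4.1.** *Let $(y_t)$ be an $\epsilon$-orbit, let $T$ be a positive integer with $nT\epsilon\le1/16$, and put $W=2nT$. Then, for all $t$ and $i$,*

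$$y_{t-W}(i)\le e^{17n^2}\max_{1\le s\le W}y_{t+s}(i).$$

*Proof.* The $n+1$ intervals $(1/(8\tau),8/\tau)$ with $\tau=1,64,\dots,64^n$ are disjoint. Hence, for one of these $\tau$, the matrix $K=\tau P^T$ (again the $T$th power) has no eigenvalue with modulus in $(1/8,8)$. Taking products over the eigenvalues of $K$, with multiplicity, define

$$\chi(z)=\prod_{|\lambda|\le1/8}(1-\lambda/z)\prod_{|\lambda|\ge8}(1-z/\lambda).$$

The absolute values of the coefficients of $\chi$ sum to at most $(9/8)^n$. On the annulus $1/4\le|z|\le4$ we have $|1/\chi|\le2^n$, so the $j$th Laurent coefficient of $1/\chi$ is at most $2^n4^{-|j|}$ in modulus.

Let $q$ be this Laurent series truncated to $|j|\le n$, and write

$$1-\chi q=\chi\,(1/\chi-q)=\sum_{|j|\le2n}c_jz^j.$$

Then

$$\sum_j|c_j|\le(9/8)^n\,2^n\cdot\tfrac23\,4^{-n}\le\tfrac38.$$

The polynomial $z^{2n}\chi q$ is divisible by the characteristic polynomial of $K$, so $K^{2n}=\sum_jc_jK^{2n+j}$.

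Put $g_r=\tau^ry_{t+rT}(i)$ for $r\in\mathbb Z$. Applying the last identity to $y_{t+(r-2n)T}$ and using (4.1), we find that

$$g_r\le\tfrac38e^{6nT\epsilon}\max_{|j|\le2n}g_{r+j}\le\tfrac34\max_{|j|\le2n}g_{r+j}.$$

The number $g^*=\sup_{r\le0}g_r$ is positive and finite, and it satisfies $g^*\le\frac34\max(g^*,g_1,\dots,g_{2n})$. Therefore

$$g_{-2n}\le g^*\le\max(g_1,\dots,g_{2n}).$$

The result follows because $\tau^{4n}\le64^{4n^2}\le e^{17n^2}$. ∎

**PROPOSITION 4.2.** *There is an absolute constant $c_0>0$ such that, if $0<n^2\epsilon/\alpha\le c_0$, every $\epsilon$-orbit of $P$ satisfies*

$$|By_t|\le C\,\frac{n^2}\alpha\log\frac1\alpha\;\epsilon\,y_t\qquad\text{for all }t.$$

*Proof.* Put

$$m=\lceil1/\epsilon\rceil,\qquad T=\lfloor\alpha/(8n\epsilon)\rfloor,\qquad W=2nT.$$

If $c_0$ is small enough, then $m\ge C_1\nu$, $T\ge1$, and $\alpha/(8\epsilon)\le W\le\alpha/(4\epsilon)\le m$. Fix $t$.

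*Step 1: the exact iteration started at time $t-3m$.* Fix $i$, and let $a_j=(P^jy_{t-3m})(i)$ and $h_j=a_{j+1}/a_j$. By (4.1), $a_j$ and $y_{t-3m+j}(i)$ agree to within a factor $e^8$ for $0\le j\le4m$. By (3.7),

$$h_j\le1+C\sqrt n\,\nu\epsilon\qquad(j\ge m). \tag{4.2}$$

Let $2m\le j\le3m$. Lemma 4.1, inequality (4.2), and $\nu\epsilon W\le n/4$ give

$$a_{j-W}\le Ce^{17n^2}\max_{1\le s\le W}a_{j+s}\le e^{Cn^2}a_j.$$

So $h_l\ge e^{-Cn^2/W}$ for some $l$ with $j-W\le l<j$. Applying (3.1) from $l$ to $j$, we obtain

$$h_j^2\ge1-Cn^2/W-W(C_1\nu/m)^2\ge1-Cn^2\epsilon/\alpha.$$

With (4.2) this shows that, for an absolute constant $C_2\ge1$,

$$|h_j-1|\le\gamma:=C_2n^2\epsilon/\alpha\qquad(2m\le j\le3m). \tag{4.3}$$

We take $c_0$ small enough that $\gamma\le1/2$.

Let $z=P^{3m}y_{t-3m}$ and $j_0=\lfloor1/\gamma\rfloor\le m$. Since (4.3) holds for every $i$, it combines with (4.1) to give

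$$|Bz|\le\gamma z,\qquad y_{t-j}\le Cz\quad(0\le j\le j_0). \tag{4.4}$$

From (4.1) alone,

$$z\le Cy_t,\qquad P^jy_{t-j}\le Cz\quad(0\le j\le3m). \tag{4.5}$$

*Step 2: the older perturbations.* Put $R_j=BP^jy_{t-j}$, so that $R_0=By_t$ and $R_{3m}=Bz$. Then

$$R_j-R_{j+1}=BP^j\xi_j,\qquad\xi_j=y_{t-j}-Py_{t-j-1},\qquad|\xi_j|\le2\epsilon y_{t-j}. \tag{4.6}$$

Let $j_1=\max(j_0,\lceil C_1\nu\rceil)\le m$. For $j\ge j_1$, (3.7) bounds the negative part of $BP^j$, and gives

$$|BP^j|\le BP^j+\frac{C\sqrt n\,\nu}jP^j.$$

By (4.5) and (4.6),

$$(1-2\epsilon)|R_j|\le|R_{j+1}|+\frac{C\sqrt n\,\nu\epsilon}j\,z\qquad(j_1\le j<3m).$$

Now $(1-2\epsilon)^{-3m}\le C$ and $m/j_1\le Cn^2/\alpha$. Solving the recurrence therefore gives

$$|R_{j_1}|\le C\left(\gamma+\sqrt n\,\nu\epsilon\log\frac{n^2}\alpha\right)z. \tag{4.7}$$

For $j_0\le j<j_1$ we use $|BP^j\xi_j|\le2\epsilon(I+P)P^jy_{t-j}\le C\epsilon z$. There are at most $\lceil C_1\nu\rceil$ such terms, so they contribute at most $C\nu\epsilon z$.

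*Step 3: the recent perturbations.* Let $Y=\operatorname{diag}(z)$ and $\widetilde P=Y^{-1}PY/(1+\gamma)$. By (4.4), $\widetilde P\mathbf 1\le\mathbf 1$, and the diagonal entries of $\widetilde P$ are at least $\alpha/2$. Adjoining an absorbing state makes it stochastic, so (3.8) holds for $\widetilde P$ with a different absolute constant. Since

$$Y^{-1}BP^jY=(1+\gamma)^j\big[(I-\widetilde P)\widetilde P^j-\gamma\widetilde P^{j+1}\big]$$

and $\gamma j_0\le1$, we have $\sum_{j<j_0}|BP^j|z\le Cn\nu z$. By (4.4) and (4.6),

$$\sum_{j<j_0}|BP^j\xi_j|\le Cn\nu\epsilon z.$$

Add this to the bounds from Step 2. The proposition follows from $z\le Cy_t$ and the inequality $\log(n^2/\alpha)\le C\sqrt n\log(1/\alpha)$, valid for $\alpha\le1/2$. ∎

It remains to allow an arbitrary starting vector. We do so by treating the initial error as a further small perturbation, spread over many steps.

*Proof of Theorem 2.1.* Let $P$, $X$, and $S$ be as in Section 2, and put $z_t=X^{-1}[\widehat x_t^T\ \ 1]^T$. By (A3),

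$$e^{-\epsilon}Pz_t\le z_{t+1}\le e^\epsilon Pz_t.$$

The restrictions $z_t^S$ to $S$ satisfy the same inequalities with $P_S$.

Let $j=\lfloor k/2\rfloor$, $\ell=k-1-j\ge k/4$, and $\Delta=d_j+k\epsilon$. Comparison with the exact iterates shows that $e^{-\Delta}\mathbf 1\le z_t\le e^\Delta\mathbf 1$ for $j\le t\le k$. Define

$$\Phi(c,z)=\frac{(e^\Delta\mathbf 1-z)+c\,(z-e^{-\Delta}\mathbf 1)}{e^\Delta-e^{-\Delta}},\qquad c_t=e^{2\Delta t/\ell},\qquad y_t=\Phi(c_t,z^S_{j+t})\quad(0\le t\le\ell).$$

Then $y_0=\mathbf 1$ and $y_\ell=e^\Delta z_{k-1}^S$.

For $1\le c\le e^{2\Delta}$, $\Phi(c,z)$ is a combination of $z$ and $\mathbf 1$ with nonnegative coefficients that depend only on $c$ and $\Delta$. Hence $\Phi(c_t,z^S_{j+t+1})$ lies between $e^{-\epsilon}P_Sy_t$ and $e^\epsilon P_Sy_t$. Both bracketed vectors in the definition of $\Phi$ are nonnegative, so replacing $c_t$ by $c_{t+1}$ multiplies each component by a factor in $[1,e^{2\Delta/\ell}]$.

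Set $y_t=\mathbf 1$ for $t<0$ and $y_{t+1}=P_Sy_t$ for $t\ge\ell$. We then have an $\epsilon'$-orbit of $P_S$ with

$$\epsilon'=\epsilon+2\Delta/\ell\le9(\epsilon+d_j/k).$$

The order of $P_S$ is at most $2n$. If $C_0$ is large enough, the condition $\eta_k\le1$ allows us to apply Proposition 4.2. On the index set $S$ it gives

$$|Pz_{k-1}-z_{k-1}|\le\eta'z_{k-1},\qquad\eta'=Cn^2\alpha^{-1}\log(1/\alpha)\,\epsilon'\le1.$$

It follows that $|z_k-z_{k-1}|\le(\eta'+4\epsilon)z_{k-1}$ on $S$. The other columns of $P$ vanish, so in every component

$$|Pz_k-z_k|\le P|z_k-z_{k-1}|+|Pz_{k-1}-z_k|\le(\eta'+6\epsilon)Pz_{k-1}\le e^\epsilon(\eta'+6\epsilon)z_k.$$

For $C_0$ large enough this is the first inequality of (2.3). Multiplication by $M$ gives the second. ∎

## 5. FORWARD ERROR ANALYSIS

Componentwise forward stability is defined in [6, (3.8)] by a bound of the form $\|x-\widehat x\|\le c_nu\,\big\||Z||A||x|\big\|$. As there, we use a monotonic vector norm, together with its subordinate matrix norm.

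**COROLLARY 5.1.** *In the setting of Theorem 2.1, suppose that $\eta_k\le1$ and $|M|\le\mu|A|$. Assume either that $A$ is nonsingular, or that $b=0$ and $\operatorname{null}(A)$ has dimension one. Then there is a scalar $s_k>0$, equal to 1 in the nonsingular case, such that $\widetilde x_k=\widehat x_k/s_k$ satisfies*

$$|\widetilde x_k-x|\le\mu\eta_k|Z||A|\widetilde x_k. \tag{5.1}$$

*If also $\mu\eta_k\big\||Z||A|\big\|\le1/2$, then*

$$\|\widetilde x_k-x\|\le2\mu\eta_k\big\||Z||A|x\big\|,\qquad\left\|\frac{\widehat x_k}{\|\widehat x_k\|}-\frac x{\|x\|}\right\|\le4\mu\eta_k\frac{\big\||Z||A|x\big\|}{\|x\|}. \tag{5.2}$$

*Proof.* If $A$ is nonsingular, then $Z=A^{-1}$ and (5.1) follows from (2.3).

In the singular case $I-E=\lim_iG^i$ [6, (2.5)]. Thus $(I-E)\widehat x_k$ is a positive null vector of $A$, which we write as $s_kx$. Then $\widetilde x_k-x=E\widetilde x_k=ZA\widetilde x_k$, and (5.1) again follows from (2.3).

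For the first bound in (5.2), insert $\widetilde x_k\le x+|\widetilde x_k-x|$ into (5.1) and take norms. The second follows from $\big\|y/\|y\|-x/\|x\|\big\|\le2\|y-x\|/\|x\|$. ∎

In comparison with (1.2), the factors $c(A)$ and $\theta_x$ are absent. The term proportional to $k$ has been absorbed exactly into the scalar $s_k$, which disappears when a stationary vector is normalized.

## 6. UNDERRELAXED JACOBI AND SOR ITERATIONS

Let $A=D-L-U$, where $D$ is diagonal with positive diagonal entries, and $L,U\ge0$ are strictly lower and upper triangular. Let $0<\omega\le1$. The relaxed Jacobi iteration has $M=D/\omega$, and SOR has $M=D/\omega-L$. In both cases

$$M^{-1}\ge0,\qquad N\ge0,\qquad G\ge(1-\omega)I,\qquad|M|\le|A|/\omega. \tag{6.1}$$

We assume that $b\ge0$ and that the components are evaluated as

$$x(i)\leftarrow(1-\omega)x(i)+\omega\Big(b(i)+\sum_{j\ne i}|a_{ij}|x(j)\Big)\Big/a_{ii}, \tag{6.2}$$

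with old values on the right for Jacobi and the latest values for SOR. The data are floating point numbers. We use the standard model, in which each operation has relative error at most $u\le1/2$ and there is no underflow or overflow.

If $A$ has at most $p$ nonzeros per row, each nonnegative term in (6.2) acquires at most $p+3$ rounding factors, all in $[e^{-2u},e^{2u}]$. For SOR, induction on $i$ shows that the $i$th component is within a factor $e^{2i(p+3)u}$ of the result of an exact sweep. Hence (A3) holds with

$$\epsilon=2(p+3)u\quad\text{(Jacobi)},\qquad\epsilon=2n(p+3)u\quad\text{(SOR)}. \tag{6.3}$$

**COROLLARY 6.1.** *Let $A$ be as above, let $b\ge0$, and suppose that $Ax=b$ has a positive solution. Let $x_0>0$, $0<\omega<1$, and $\alpha=\min(1-\omega,1/2)$. Then the Jacobi and SOR iterates computed by* (6.2) *satisfy*

$$\beta(\widehat x_k)\le\frac{C_0n^2}{\omega\alpha}\log\frac1\alpha\,\left(\epsilon+\frac{d_{\lfloor k/2\rfloor}}k\right)\qquad\text{for all }k\ge3, \tag{6.4}$$

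*with $\epsilon$ given by* (6.3).

*Proof.* Assumptions (A1) and (A2) follow from (6.1). If $\eta_k\le1$, use (2.3). Otherwise (6.4) holds because $\beta\le1$. ∎

For fixed $\omega$, the limiting backward error is thus $O(n^2pu)$ for Jacobi and $O(n^3pu)$ for SOR, uniformly over the class. Every irreducible singular M-matrix of order $n\ge2$ is covered when $b=0$. Its null space has dimension one, so Corollary 5.1 applies with $\mu=1/\omega$. The backward perturbation need not preserve zero column sums, and we do not claim the entrywise forward accuracy of the direct method in [3, 8].

For a right-hand side of mixed sign we can still bound the two infinite sums that occur in [6].

**PROPOSITION 6.2.** *Let $A$ be as above, with $Av=0$ for some $v>0$. Suppose that the Jacobi or SOR splitting with $0<\omega\le1$ satisfies* (A2), *and put $q=(|M|+|N|)v$. Then*

$$\sum_{i\ge0}|H^i(I-H)|q\le\frac{Cn^3}{\omega\alpha}|A|v,\qquad\sum_{i\ge0}|G^iEM^{-1}|q\le\frac{Cn^3}{\omega\alpha}|Z||A|v.$$

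*Proof.* We have $q=2Dv/\omega$. Since $D^{-1}Lv\le v$ and $D^{-1}L$ is nilpotent, $M^{-1}q\le2nv$.

Scale $G$ by $\operatorname{diag}(v)$ to make it stochastic, and apply (3.8) to the principal submatrix indexed by its nonzero columns. The product $G\cdot(I-G)G^i$ involves only the corresponding rows of $(I-G)G^i$. Therefore

$$\sum_i|(I-G)G^i|v\le Cn^2\alpha^{-1}v.$$

The bounds follow from $H^i(I-H)=M(I-G)G^iM^{-1}$ and $G^iEM^{-1}=ZH^i(I-H)$. ∎

For any consistent $b$, this removes $c(A)$ from (1.2) at the price of replacing $|x|$ by its upper bound $\max_i\big(|x(i)|/v(i)\big)\,v$. The growth factor and the term proportional to $k$ remain in this case.

## 7. GAUSS-SEIDEL ITERATION

The Gauss-Seidel iteration is SOR with $\omega=1$. Its iteration matrix always has a zero column, which is why (A2) exempts such columns. If the zero pattern of $A$ is symmetric, the remaining diagonal entries of $G$ are positive without any relaxation.

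**COROLLARY 7.1.** *Let $A$, $b$, and $x_0$ be as in Corollary 6.1, and suppose that $a_{ij}\ne0$ if and only if $a_{ji}\ne0$. Let $\alpha$ be the smallest of $1/2$ and the nonzero numbers among*

$$\sum_{i<j}\frac{a_{ij}a_{ji}}{a_{ii}a_{jj}},\qquad j=2,\dots,n. \tag{7.1}$$

*Then the Gauss-Seidel iterates computed by* (6.2) *satisfy* (6.4) *with $\omega=1$ and $\epsilon=2n(p+3)u$.*

*Proof.* We have $G=(I-D^{-1}L)^{-1}D^{-1}U\ge D^{-1}LD^{-1}U$, so $g_{jj}$ is at least the sum in (7.1). Column $j$ of $G$ is nonzero exactly when $a_{ij}\ne0$ for some $i<j$, and then that sum is positive. Thus (A2) holds, and we conclude as in Corollary 6.1. ∎

For the five point Neumann matrix of [6, Section 8], $\alpha\ge1/16$ for every mesh size and every ordering of the unknowns.

## 8. EXAMPLES

Our first example gives a lower bound for the constant in Theorem 2.1. Let $n\ge3$, $b=0$, and $A=I-\Pi$, where $\Pi$ is the cyclic shift. The Jacobi iteration with $\omega=1-\alpha$ has $G=\alpha I+(1-\alpha)\Pi$. With $\zeta=e^{2\pi\mathrm i/n}$, the vector $f(j)=\zeta^j$ is an eigenvector of $G$ with eigenvalue $\lambda=\alpha+(1-\alpha)\zeta$. Put

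$$\widehat x_k=\mathbf 1+\theta\operatorname{Re}\big((\lambda/|\lambda|)^kf\big),\qquad\theta=\frac\epsilon{4\alpha|1-\zeta|^2},$$

where $\epsilon\le1$ is small enough that $\theta\le1/2$.

Since $1-|\lambda|\le\alpha|1-\zeta|^2$, we have $|\widehat x_{k+1}-G\widehat x_k|\le\frac\epsilon2G\widehat x_k$, so (A3) holds. Some component of $A\widehat x_k$ has modulus at least $\theta|1-\zeta|/2$, while $|A|\widehat x_k\le3\cdot\mathbf 1$. Hence

$$\beta(\widehat x_k)\ge\frac{n\epsilon}{48\pi\alpha}\qquad\text{for all }k.$$

Under (A3), the dependence of (2.2) on $\alpha$ is therefore optimal apart from the logarithm, and at least one factor $n$ is necessary. We have not closed the gap between $n$ and $n^2$.

The second example shows that convergence of the exact iteration cannot replace (A2). In IEEE double precision, with $u=2^{-53}$, let

$$A=\begin{bmatrix}1&-1&0\\0&1&-1\\-(1-u)&-u&1\end{bmatrix},\qquad b=0.$$

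This is an exactly representable irreducible singular M-matrix. The Gauss-Seidel matrix has eigenvalues $0$, $1$, and $-(1-u)$, so the exact iteration converges. However, its second column is nonzero and $g_{22}=0$.

When each operation is rounded to nearest, with ties to even,

$$fl\big((1-u)+\tfrac32u\big)=1,\qquad fl\big(fl(\tfrac32(1-u))+u\big)=fl\big(\tfrac32-u\big)=\tfrac32.$$

Starting from $(1,\frac32,1)^T$, the computed iterates alternate forever between this vector and $(\frac32,1,\frac32)^T$. Thus $\beta(\widehat x_k)\ge1/5$ for all $k$.

The third example shows that, in the standard model, the condition $b\ge0$ cannot be omitted from Corollary 6.1. For $0<\delta<1$, let

$$A=\begin{bmatrix}1&0&0\\-1&1&0\\0&-1&1\end{bmatrix},\qquad b=\begin{bmatrix}1\\\delta-1\\0\end{bmatrix},\qquad x=\begin{bmatrix}1\\\delta\\\delta\end{bmatrix}.$$

Start the Jacobi iteration with $\omega=1/2$ at the positive solution $x$. Suppose that the only rounding error is a relative error $u$ in the product $|a_{21}|x(1)$, at a step of our choice. That step produces $(1,\delta+u/2,\delta)^T$. The third equation then gives $\beta\ge u/(4\delta+u)$, which tends to 1 as $\delta\to0$.
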